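# Sharp Limits of Linear Variance Bounds for Particle Approximations of Risk-Sensitive Feynman-Kac Formulae

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article locates the limits of linear-in-time variance bounds for particle approximations of Feynman-Kac formulae whose logarithmic potential grows quadratically, as in risk-sensitive control. For a stable Gaussian autoregression with potential $\theta|Hx|^2/2$, the formulae are finite below a breakdown value $\theta_1$, and direct Monte Carlo has a finite $p$-th moment when $\theta<\theta_1/p$. It is shown that the particle approximation with multinomial selection obeys a linear bound on its relative variance whenever $\theta<(3-2\sqrt2)\theta_1$, in every dimension. This constant is optimal: for any larger fraction there is a two-dimensional model in which the second moment is infinite at all large times, for every population size $N\ge2$. In particular, selection can turn a finite variance into an infinite one, even when the asymptotic variance grows at most linearly. For the $p$-th moment, the optimal fraction over all dimensions is asymptotic to $\pi^2/(4p^2\log p)$. The bounds extend to nonlinear models driven by Gaussian noise, under multiplicative drift, regularity and growth assumptions and a bound on the incremental gain.

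## 1 Introduction

Let $\{X_n;n\ge0\}$ be a Markov chain on a space $\mathsf X$ with kernel $M$, let $U:\mathsf X\to\mathbb R$, and put $Q(x,dy):=e^{U(x)}M(x,dy)$. The powers $Q_n$ of this kernel define the Feynman-Kac formulae
$$
\gamma_{n,x}(\varphi):=Q_n(\varphi)(x)=\mathbb E_x\Big[\exp\Big(\sum_{k=0}^{n-1}U(X_k)\Big)\varphi(X_n)\Big].
$$
In risk-sensitive control $U$ is a running cost, and the basic case is
$$
X_k=AX_{k-1}+\xi_k,\qquad U(x)=\frac\theta2|Hx|^2,\qquad \mathsf X=\mathbb R^{d_x}. \tag{1.1}
$$
Here the $\xi_k$ are independent standard Gaussian vectors, $A$ has spectral radius less than one, $H\neq0$ and $\theta>0$. We call (1.1) a *Gaussian model*. Its breakdown value is
$$
\theta_1:=\Big(\max_{|z|=1}\|H(I-zA)^{-1}\|\Big)^{-2}. \tag{1.2}
$$
The quantity $\gamma_{n,x}(1)$ is finite for all $n$ when $\theta<\theta_1$, and infinite for large $n$ when $\theta>\theta_1$. This link with the $H_\infty$ norm is classical (Glover and Doyle, 1988; Whittle, 1990).

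Whiteley, Kantas and Jasra (2012), henceforth WKJ, proved a linear-in-$n$ bound on the relative variance of a particle approximation of $\gamma_{n,x}(1)$, under conditions which allow $U$ to be unbounded above. They name (1.1) among their motivations. The present work asks how close to $\theta_1$ such a bound can be taken. To our knowledge, the results are the first to give

- a linear variance bound on a fixed fraction of $(0,\theta_1)$ for all Gaussian models, together with the best such fraction;
- the sharp asymptotics of the corresponding fraction for high moments, which is of smaller order than for direct Monte Carlo.

### 1.1 Interacting Particle Systems

Generation $0$ consists of $N$ copies of $x$. Let $\eta_k^N$ be the empirical measure of generation $k$. Given the past, the $N$ members of generation $k+1$ are independent with law $\eta_k^NQ/\eta_k^NQ(1)$. Thus multinomial selection takes place at every step. Put
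$$
\gamma^N_{n,x}:=\Big[\prod_{k=0}^{n-1}\eta_k^N(e^U)\Big]\eta_n^N .
$$
This is an unbiased approximation of $\gamma_{n,x}$ (Del Moral, 2004).

For an integer $p\ge2$, we say that the *linear bound of order $p$* holds if there are a constant $c_1$ and a finite function $c_2$ such that, for all $n\geq1$ and $x\in\mathsf X$,
$$
N\ge c_1n\quad\Longrightarrow\quad\mathbb E\Big[\Big(\frac{\gamma^N_{n,x}(1)}{\gamma_{n,x}(1)}\Big)^p\Big]-1\le c_2(x)\frac nN. \tag{1.3}
$$
For $p=2$ the quantity being bounded is the relative variance.

### 1.2 Existing Regularity Assumptions for Stability

Cérou, Del Moral and Guyader (2011) obtained a linear variance bound for $U$ bounded above, under uniform mixing. WKJ replaced those conditions by five assumptions, recalled in Section 2. The first four give a multiplicative ergodic theorem, through the spectral theory of Kontoyiannis and Meyn (2005). The fifth is a second drift condition, used only for the variance. It can be very restrictive. For a scalar autoregression with coefficient $\alpha\in[0,1)$, it forces $\theta\le(1-\alpha^2)\theta_1$ whatever drift function is used (Section 4.3). So it covers no fixed fraction of $(0,\theta_1)$.

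Later work on non-compact spaces has gone in other directions. Whiteley (2013) treats time-inhomogeneous models, with applications to filters with bounded likelihoods, and Douc, Moulines and Olsson (2014) bound asymptotic variances. Caffarel, Del Moral and de Montella (2024) and Del Moral, Gerber and Jasra (2026) prove time-uniform bounds for $\eta_n^N$, with $U$ bounded above. Mbalawata and Särkkä (2014) allow unbounded weights, but study convergence at a fixed time.

Without selection, the existence of moments is well understood in Gaussian settings; see Pitt, Tran, Scharth and Kohn (2013). For (1.1), raising a path weight to the power $p$ replaces $\theta$ by $p\theta$. The threshold for direct Monte Carlo is therefore $\theta_1/p$.

### 1.3 Setting and Main Results

Each pair $(A,H)$ has a threshold $\theta_p\in(0,\theta_1/p]$ for the particle approximation. Below it, (1.3) holds. Above it, the $p$-th moment is infinite for all large $n$ and every $N\ge p$ (Theorem 3.2). The main result, Theorem 3.3, is that
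$$
\sup_{A,H}\frac{\theta_1}{\theta_2}=3+2\sqrt2,\qquad\qquad
\sup_{A,H}\frac{\theta_1}{\theta_p}\sim\frac4{\pi^2}\,p^2\log p\quad(p\to\infty),
$$
where the suprema range over all dimensions. The upper estimates do not need linearity. Theorem 3.1 replaces the fifth assumption of WKJ by a gain condition with these constants.

The starting point is the expansion of moments over genealogies due to Del Moral, Patras and Rubenthaler (2009) and Cérou et al. (2011). It leads to a deterministic question: by how much can the gain of a causal system increase when the system is driven along a forest with $p$ nodes on each level? Most of the work lies in answering it. Two standard devices from systems and operator theory are used: the available storage of Willems (1972), and the construction of a system from an identity of Gram matrices, known as the lurking isometry argument (Agler and McCarthy, 2002).

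Section 2 gives the assumptions. Section 3 states the theorems and assembles their proofs. The examples which prove the lower bounds are in Section 4, and supporting proofs are in the appendices.

## 2 Multiplicative Ergodicity and Gain

### 2.1 Notations and Conventions

The $\sigma$-algebra on $\mathsf X$ is countably generated and all functions are measurable. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix or the $\ell^2$ norm of a finite array of vectors. Put $[p]:=\{1,\dots,p\}$ and $\mathcal H_m:=\sum_{j=1}^m1/j$. Given $V:\mathsf X\to[1,\infty)$, put $v:=e^V$ and $C_d:=\{V\le d\}$. The letter $c$ denotes a finite positive constant which may change between appearances.

### 2.2 Assumptions

The following are the assumptions of WKJ. Statements involving $d$ are required for all sufficiently large $d$.

**(H1)** $Q$ is $\psi$-irreducible and aperiodic.

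**(H2)** There are an unbounded $V$, an integer $m_0\geq1$ and $\delta\in(0,1)$ such that $Q(v)\le v^{1-\delta}e^{b_d\mathbb I_{C_d}}$ with $b_d<\infty$. Moreover $Q_{m_0}(x,C_d)>0$ for all $x$, and $Q_{m_0}(x,\cdot)\ge\epsilon_d\nu_d$ for $x\in C_d$. Here $\epsilon_d>0$, and $\nu_d$ is a probability with $\nu_d(v)<\infty$ and $\nu_d(C_d)>0$.

**(H3)** $\sup U/V<\infty$.

**(H4)** For some $t_0\ge1$ there are measures $\beta_d$ with $\beta_d(v)<\infty$ such that $\mathbb P_x(X_1,\dots,X_{t_0}\in C_d,\ X_{t_0}\in\cdot)\le\beta_d$ for $x\in C_d$.

**(H5)** For some $0<\epsilon_0<\epsilon$, $\;Q(v^{1+\epsilon})\le v^{\epsilon-\epsilon_0}e^{b_d^*\mathbb I_{C_d}}$ with $b_d^*<\infty$.

We shall not assume (H5). Suppose instead that $M(x,\cdot)$ is the law of $\Phi(x,\xi)$, where $\xi$ is a standard Gaussian vector. For an input sequence $w$, put $x_0(x,w):=x$ and $x_k(x,w):=\Phi(x_{k-1}(x,w),w_k)$. We require a map $\Psi$ from $\mathsf X$ to a Euclidean space, and constants $g,b$, such that the following hold for all $x,n,w,w'$.

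**(G1)** $\displaystyle\sum_{k=1}^n|\Psi(x_k(x,w))-\Psi(x_k(x,w'))|^2\le g^2\sum_{k=1}^n|w_k-w_k'|^2$.

**(G2)** $\displaystyle\sum_{k=0}^{n-1}|\Psi(x_k(x,0))|^2\le b\,(V(x)+n)$.

**(G3)** $U\le b+\frac12|\Psi|^2$ and $V\le b\,(1+|\Psi|^2)$.

The number $g$ is the incremental gain. No restriction will be placed on $b$.

### 2.3 Results

**Theorem 2.1** (WKJ, Theorem 2.2 and its proof). *Assume (H1)–(H4). There are constants $\lambda,B_0,B_1\in(0,\infty)$, a function $h_0$ with $0<h_0\le cv$, and a probability $\mu_0$ with $\mu_0(v)<\infty$, such that*
$$
|\lambda^{-n}\gamma_{n,x}(\varphi)-h_0(x)\mu_0(\varphi)|\le B_0e^{-nB_1}v(x)\qquad\text{for all }n\geq1,\ x\in\mathsf X,\ |\varphi|\le v .
$$

In a Gaussian model we take $\Phi(x,w)=Ax+w$ and $\Psi_\varepsilon(x):=(\sqrt\theta Hx,\varepsilon x)$. By Parseval's identity, $\theta_1^{-1/2}$ is the $\ell^2$ operator norm of $w\mapsto(Hx_k(0,w))_k$. Hence $\Psi_\varepsilon$ satisfies (G1) with $g^2=\theta/\theta_1+O(\varepsilon^2)$.

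For comparison with the true variance, recall the usual formula for the asymptotic relative variance as $N\to\infty$:
$$
\varsigma_n^2(x):=\sum_{k=1}^{n-1}\Big[\frac{\gamma_{k,x}(1)\,\gamma_{k,x}\big(Q_{n-k}(1)^2\big)}{\gamma_{n,x}(1)^2}-1\Big].
$$
The next lemma is proved in Appendix A.

**Lemma 2.1.** *Consider a Gaussian model.*

*(i) If $\theta<\theta_1$, then (H1)–(H4) hold with $V$ comparable to $1+|x|^2$. Consequently $\Psi_\varepsilon$ satisfies (G2) and (G3) for every $\varepsilon>0$.*

*(ii) If $\theta<\theta_1/2$, then direct Monte Carlo has finite variance for every $n$, and $\varsigma_n^2(x)=O(n)$ for every $x$.*

## 3 Non-Asymptotic Variance and Higher Moments

### 3.1 Tensor Product Functionals

A *genealogy* of width $p$ and length $n$ is a sequence $\sigma=(\sigma_1,\dots,\sigma_n)$ of maps $[p]\to[p]$. Given initial states $\mathbf x=(x_0^1,\dots,x_0^p)$ and inputs $w=(w_k^j)$, define states and outputs by
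$$
x_k^j:=\Phi\big(x_{k-1}^{\sigma_k(j)},w_k^j\big),\qquad y_k^j:=\Psi\big(x_{k-1}^{\sigma_k(j)}\big),\qquad k\in[n],\ j\in[p]. \tag{3.1}
$$
For a map $\tau:[p]\to[p]$, let $D_\tau F(x^1,\dots,x^p):=F(x^{\tau(1)},\dots,x^{\tau(p)})$. Put
$$
\Gamma^\sigma(\mathbf x):=D_{\sigma_1}Q^{\otimes p}\cdots D_{\sigma_n}Q^{\otimes p}(1)(\mathbf x)
=\mathbb E\exp\sum_{k,j}U\big(x_{k-1}^{\sigma_k(j)}\big), \tag{3.2}
$$
where the inputs in the expectation are independent standard Gaussian vectors.

The following is a form of the expansion of Del Moral et al. (2009). A short proof is included in Appendix B.

**Lemma 3.1.** *Let $\sigma_1,\dots,\sigma_n$ be i.i.d. random maps $[p]\to[p]$. Suppose that the partition of $[p]$ into fibres of $\sigma_1$ has the same law as that of a uniform random map $[p]\to[N]$. Then*
$$
\mathbb E\big[\gamma_{n,x}^N(1)^p\big]=\mathbb E\big[\Gamma^\sigma(x,\dots,x)\big]\in(0,\infty].
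$$

Two choices of law will be used. If every injective $\sigma_k$ is taken to be the identity, then $\mathbb P(\sigma_k\ne\mathrm{id})\le p^2/N$. If $\sigma_k$ is uniform given its fibres and $N\ge p$, then every genealogy has positive probability.

For a pair $(A,H)$, take $\Phi(x,w)=Ax+w$, $\Psi(x)=Hx$ and $\mathbf x=0$ in (3.1), and define
$$
\theta_p^{-1}:=\sup\frac{\|y\|^2}{\|w\|^2},\qquad\qquad\kappa_p:=\sup_{A,H}\frac{\theta_1}{\theta_p}.
$$
The first supremum is over all genealogies of width $p$ and all $w\ne0$. For $p=1$ it agrees with (1.2).

### 3.2 Non-Asymptotic Bounds

Put
$$
K_2:=3+2\sqrt2,\qquad K_p:=\big(1+\sqrt{\mathcal H_{p-1}}\big)^2\Big(\frac1{4\sin^2\frac{\pi}{4p+2}}+2p^{3/2}\Big)\quad(p\ge3).
$$
Note that $K_p\sim4\pi^{-2}p^2\log p$.

**Theorem 3.1.** *Assume (H1)–(H4) and (G1)–(G3), and let $p\ge2$. If $K_pg^2<1$, then the linear bound of order $p$ holds.*

**Theorem 3.2.** *For every Gaussian model and every $p\ge2$, we have $\theta_1/K_p\le\theta_p\le\theta_1/p$. Furthermore:*

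*(i) if $\theta<\theta_p$, the linear bound of order $p$ holds;*

*(ii) if $\theta>\theta_p$, there is $n_0$ such that $\mathbb E[\gamma^N_{n,x}(1)^p]=\infty$ for all $n\ge n_0$, $N\ge p$ and $x$.*

**Theorem 3.3.** *We have $\kappa_2=3+2\sqrt2$, and this supremum is approached with $d_x=2$. As $p\to\infty$,*
$$
\kappa_p\sim\frac4{\pi^2}\,p^2\log p .
$$

Gaussian models with $\theta<\theta_1$ satisfy (H1)–(H4) and (G1)–(G3) with $g^2$ arbitrarily close to $\theta/\theta_1$. So the constant $K_2$ in Theorem 3.1 is optimal, and $K_p$ is optimal up to a factor $1+o(1)$. Combining Theorems 3.2 and 3.3 with Lemma 2.1 also gives the following.

**Corollary 3.1.** *For each $t\in(3-2\sqrt2,\,1/2)$ there is a two-dimensional Gaussian model with $\theta=t\theta_1$ such that:*

- *(H1)–(H4) hold, and $\varsigma_n^2(x)=O(n)$ for every $x$;*
- *direct Monte Carlo has finite variance for every $n$;*
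- *for some $n_0$, the particle approximation has infinite variance for all $n\ge n_0$, $N\ge2$ and $x$.*

### 3.3 Construction of the Proofs

The upper bounds rest on two propositions, proved in Appendix B. The first is the deterministic estimate.

**Proposition 3.1.** *Assume (G1). For every genealogy of width $p\geq2$, and all initial states and inputs,*
$$
\|y\|\le\sqrt{K_p}\,\big(g\|w\|+u\big),\qquad\text{where}\quad u^2:=\sum_{j=1}^p\sum_{k=0}^{n-1}\big|\Psi\big(x_k(x_0^{\sigma_1(j)},0)\big)\big|^2 .
$$

The second shows that a gain below one gives the linear bound, and not merely a finite moment.

**Proposition 3.2.** *Assume (H1)–(H4) and (G3). Suppose there are $\rho<1$ and $c<\infty$ such that, for all genealogies of width $p$, initial states and inputs,*
$$
\|y\|\le\rho\|w\|+c\Big(n+\sum_{j=1}^pV(x_0^j)\Big)^{1/2}. \tag{3.3}
$$
*Then the linear bound of order $p$ holds.*

*Proof of Theorem 3.1.* Proposition 3.1 and (G2) give (3.3) with $\rho=\sqrt{K_p}\,g$. ∎

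*Proof of Theorem 3.2.* Proposition 3.1 with $\Psi(x)=Hx$ and $u=0$ gives $\theta_p\ge\theta_1/K_p$. Taking $\sigma_k\equiv1$, with inputs only at $j=1$, repeats each output $p$ times. This gives $\theta_p\le\theta_1/p$.

(i) Lemma 2.1(i) applies. With zero initial states, the outputs for $\Psi_\varepsilon$ satisfy
$$
\|y\|^2\le(\theta/\theta_p+c\varepsilon^2)\|w\|^2,
$$
where the second term comes from the bound just proved, applied to $(A,I)$. The coefficient is below one for small $\varepsilon$. By linearity and the stability of $A$, the initial states add an array of norm at most $c(\sum_j|x_0^j|^2)^{1/2}$. Hence (3.3) holds.

(ii) There is a genealogy $\sigma$, of some length $n_0$, whose linear map $L:w\mapsto y$ satisfies $\theta\|L\|^2>1$. By (3.2),
$$
\Gamma^\sigma(x,\dots,x)=\mathbb E\exp\big(\tfrac\theta2\|L\xi+y_x\|^2\big)
$$
for a deterministic array $y_x$. This integral diverges along a top singular direction of $L$. Since $\sigma$ has positive probability when $N\ge p$, Lemma 3.1 gives the claim for $n=n_0$. It extends to larger $n$ because $U\ge0$ makes $\gamma^N_{n,x}(1)$ non-decreasing in $n$. ∎

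*Proof of Theorem 3.3.* Theorem 3.2 gives $\kappa_p\le K_p$. The matching lower bounds are Propositions 4.1 and 4.2 below, the latter with $m=\lfloor p/\log p\rfloor$. ∎

## 4 Examples

The examples are easiest to describe with degenerate noise. A perturbation removes the degeneracy.

**Lemma 4.1.** *Let $A$ have spectral radius less than one, let $B$ be injective, and suppose that $\max_{|z|=1}\|H(I-zA)^{-1}B\|\le1$. Take $\Phi(x,w)=Ax+Bw$, $\Psi(x)=Hx$ and $\mathbf x=0$ in (3.1). If $\kappa>0$ and $\|y\|^2>\kappa\|w\|^2$ for some genealogy of width $p$ and some $w$, then a Gaussian model of the same dimension has $\theta_1/\theta_p>\kappa$.*

*Proof.* Complete $B$ to an invertible matrix $[B,B']$ and put $B_\varepsilon:=[B,\varepsilon B']$. The pair $(B_\varepsilon^{-1}AB_\varepsilon,\,HB_\varepsilon)$ has transfer function $H(I-zA)^{-1}B_\varepsilon$, so its $\theta_1$ is at least $1-O(\varepsilon)$. The inputs $(w_k^j,0)$ reproduce $y$, so its $\theta_p^{-1}$ is at least $\|y\|^2/\|w\|^2$. Take $\varepsilon$ small. ∎

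### 4.1 A Two-Dimensional Autoregression

**Proposition 4.1.** *The supremum of $\theta_1/\theta_2$ over models with $d_x=2$ is at least $3+2\sqrt2$.*

*Proof.* Fix an integer $L\ge2$. Put $\alpha:=1-L^{-2}$ and
$$
A=\begin{pmatrix}0&0\\0&\alpha\end{pmatrix},\qquad B=\begin{pmatrix}1\\1-\alpha\end{pmatrix},\qquad H=\begin{pmatrix}1&-2\end{pmatrix}.
$$
The transfer function is $1-2/\omega$, where $\omega:=(1-\alpha z)/(1-\alpha)$. On $|z|=1$ we have $\operatorname{Re}\omega\ge1$, so $|1-2/\omega|\le1$.

Let $\sigma_k\equiv1$ when $L$ divides $k$, and let $\sigma_k=\mathrm{id}$ otherwise. Use the constant inputs $w_k^1=1$ and $w_k^2=1-\sqrt2$.

The second coordinate of $x_k^1$ is $1-\alpha^k$. The second coordinate of $x_k^2$ differs from it by at most $\sqrt2L(1-\alpha)=\sqrt2/L$, because the two lines separated at most $L$ steps earlier. Therefore
$$
Hx_k^1\to-1,\qquad\liminf_k|Hx_k^2|\ge1+\sqrt2-3/L .
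$$
Whenever $L$ does not divide $k$, we have $y_k^j=Hx_{k-1}^j$. It follows that
$$
\liminf_{n\to\infty}\frac{\|y\|^2}{\|w\|^2}\ge\Big(1-\frac1L\Big)\frac{1+(1+\sqrt2-3/L)^2}{4-2\sqrt2}.
$$
The right side tends to $(4+2\sqrt2)/(4-2\sqrt2)=3+2\sqrt2$ as $L\to\infty$. Now apply Lemma 4.1. ∎

Along a single path, the fast and slow coordinates partly cancel in $Hx$. After selection, a short-lived particle inherits its slow coordinate from another line but supplies its own fast coordinate, and the two can reinforce each other. The effect does not need extreme parameters: for $\alpha=15/16$ the displayed lower bound already exceeds $2.4$, against the value $2$ for direct Monte Carlo.

### 4.2 Moving Averages and High Moments

**Proposition 4.2.** *Put $P:=p-1$. For every integer $m$ with $1\le m<P/4$,*
$$
\kappa_p\ge\frac{4P^2}{\pi^2}\,\mathcal H_m\,\frac{P-4m}{P+2m}.
$$

The models are built from a game on Gram matrices. A *position* is a positive semidefinite $r\times r$ matrix $\Xi$, with $1\le r\le p$. There are three moves.

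- **Copy** an index $i\le r$, if $r<p$. This replaces $\Xi$ by $E\Xi E^{\mathsf T}$, where $E(z_1,\dots,z_r):=(z_1,\dots,z_r,z_i)$.
- **Drop** the last row and column, if $r>1$.
- **Exchange** $(w,y)\in\mathbb R^r\times\mathbb R^r$. This replaces $\Xi$ by $\Xi+ww^{\mathsf T}-yy^{\mathsf T}$, and is legal if the result is positive semidefinite. It has *cost* $|w|^2$ and *reward* $|y|^2$.

A *play* is a finite sequence of legal moves starting from $r=1$, $\Xi=0$. Below, $\kappa>0$.

**Lemma 4.2.** *If the total reward of a play exceeds $\kappa$ times its total cost, then $\kappa_p>\kappa$.*

The next lemma reduces the matrix constraints of the game to scalar ones. A *pattern* is a sequence $\mathbf a=(a_1,\dots,a_r)$ with $r\le p$, $a_1=0$, and $1\le a_i<i$ for $i\ge2$. It records that index $i$ was made by copying index $a_i$. For a vector $z$ of length at least $r$, put
$$
\nabla_{\mathbf a}z:=z_r-z_{a_r},\qquad z_0:=0 .
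$$
A *schedule* is a finite family of triples $(\mathbf a^t,w^t,y^t)$, in which the vectors $w^t,y^t$ have the same length as the pattern $\mathbf a^t$. Write $t\sqsupseteq\mathbf a$ if $\mathbf a$ is a prefix of $\mathbf a^t$, allowing equality. The schedule is *balanced* if
$$
\sum_{t\sqsupseteq\mathbf a}(\nabla_{\mathbf a}y^t)^2\le\sum_{t\sqsupseteq\mathbf a}(\nabla_{\mathbf a}w^t)^2\qquad\text{for every pattern }\mathbf a. \tag{4.1}
$$

**Lemma 4.3.** *If a balanced schedule satisfies $\sum_t|y^t|^2>\kappa\sum_t|w^t|^2$, then the total reward of some play exceeds $\kappa$ times its total cost.*

Both lemmas are proved in Appendix C. The schedule below exploits the fact that one input at an index contributes to (4.1) for all copies of that index at once.

*Proof of Proposition 4.2.* Put $f(s):=\sin(\pi s/(2P))$, which is increasing and concave on $[0,P]$. Let $J_1,J_2,\dots$ be independent, with $\mathbb P(J_i=j)=\zeta/j^2$ for $j\in[m]$, where $\zeta$ is the normalising constant. Then $\mathbb EJ_i=\zeta\mathcal H_m$. Put
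$$
S_i:=J_1+\dots+J_i,\qquad\tau:=\min\{i:S_i>P-m\},
$$
so that $P-m<S_\tau\le P$.

A *history* $h=(j_1,\dots,j_i)$ is a possible value of $(J_1,\dots,J_i)$ with $0\le i\le\tau$. It is *terminal* if $i=\tau$. Write $q(h)$ for its probability and $0=s_0<\dots<s_i=s(h)$ for its partial sums. Let $\mathbf a(h)$ be the pattern of length $1+s(h)$ given by
$$
a_{1+s}=1+s_{l-1}\qquad\text{for }s_{l-1}<s\le s_l .
$$
Thus the $l$-th block consists of $j_l$ copies of the index just before it. The schedule has one triple for each history.

- For non-terminal $h$, the pattern is $\mathbf a(h,m)$, that of $h$ extended by $m$. Take $y=0$ and $w=\sqrt{\zeta q(h)}\,f'(s(h))\,e_{1+s(h)}$.
- For terminal $h$, the pattern is $\mathbf a(h)$. Take $w=0$ and $y_{1+s}=\sqrt{q(h)}\,f(s_l)$, where $s_l$ is the largest partial sum not exceeding $s$.

*Balance.* Only prefixes of terminal patterns need to be checked. For $\mathbf a=(0)$, the left side of (4.1) vanishes because $f(0)=0$. Any other such prefix equals $\mathbf a(h',j)$ for a unique non-terminal $h'$ and a unique $j\in[m]$. Put $s':=s(h')$.

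A terminal pattern $\mathbf a(h)$ has this prefix exactly when $h$ extends $(h',j')$ for some $j'\ge j$. If $j'>j$, then $\nabla_{\mathbf a}y=0$. If $j'=j$, then $\nabla_{\mathbf a}y=\sqrt{q(h)}\,[f(s'+j)-f(s')]$. So the left side of (4.1) equals
$$
q(h')\frac{\zeta}{j^2}\,[f(s'+j)-f(s')]^2\le\zeta q(h')f'(s')^2 .
$$
The triple belonging to $h'$ contributes exactly $\zeta q(h')f'(s')^2$ to the right side. Hence the schedule is balanced.

*Cost and reward.* A left Riemann sum with mesh at most $m$ differs from the integral by at most $m$ times the total variation of the integrand. Also, $J_{i+1}$ is independent of $S_i$ and the event $\{i<\tau\}$. Therefore
$$
\sum_t|w^t|^2=\zeta\,\mathbb E\sum_{i<\tau}f'(S_i)^2=\frac1{\mathcal H_m}\mathbb E\sum_{i<\tau}J_{i+1}f'(S_i)^2\le\frac1{\mathcal H_m}\Big(\frac\pi{2P}\Big)^2\Big(\frac P2+m\Big),
$$
$$
\sum_t|y^t|^2\ge\mathbb E\sum_{i<\tau}J_{i+1}f(S_i)^2\ge\int_0^{P-m}f(s)^2\,ds-m\ge\frac P2-2m .
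$$
Lemmas 4.3 and 4.2 apply to every $\kappa$ below the ratio of these bounds. ∎

### 4.3 Scalar Autoregression

Let $d_x=1$, $H=1$ and $A=\alpha\in[0,1)$, so that $\theta_1=(1-\alpha)^2$. For any genealogy, the matrix of $w\mapsto y$ is non-negative. Its row sums are at most $1/(1-\alpha)$ and its column sums are at most $p/(1-\alpha)$. Schur's test and Theorem 3.2 give $\theta_p=\theta_1/p$. So the linear variance bound holds for all $\theta<\theta_1/2$, and fails for $\theta>\theta_1/2$.

Now suppose that (H1)–(H5) hold for some $V$. Write $X_k=\alpha^kx+Y_k$, where $Y$ is the chain started at $0$, and expand the squares in $\gamma_{n,x}(1)$. Since $Y$ and $-Y$ have the same law, the cross term contributes a hyperbolic cosine, which is at least one. Hence
$$
\gamma_{n,x}(1)\ge\exp\Big(\frac\theta2x^2\sum_{k<n}\alpha^{2k}\Big)\gamma_{n,0}(1).
$$
Theorem 2.1 and $h_0\le cv$ then give $V(x)\ge\theta x^2/(2(1-\alpha^2))-c$.

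Assumption (H5) implies $v\,Q(v^{1+\epsilon})\le cv^{1+\epsilon}$, so the Feynman-Kac formulae with potential $U+V$ are finite for all $n$. It follows that $\theta+\theta/(1-\alpha^2)\le\theta_1$, that is,
$$
\theta\le\frac{1-\alpha^2}{2-\alpha^2}\,\theta_1 .
$$
This proves the assertion about (H5) in Section 1.2.

## 5 Summary

For Gaussian risk-sensitive models, the linear variance bound holds below the fraction $3-2\sqrt2$ of the breakdown value, and no larger fraction works for all models. For the $p$-th moment, the best fraction is asymptotic to $\pi^2/(4p^2\log p)$. The same constants govern nonlinear models under (H1)–(H4) and (G1)–(G3).

We have not determined $\kappa_p$ for fixed $p\ge3$, or the behaviour at $\theta=\theta_p$. It would also be useful to know whether another selection scheme gives a linear variance bound throughout $\theta<\theta_1/2$.

## Appendix A. Proofs for Section 2

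*Proof of Lemma 2.1.* (i) Choose $\varepsilon>0$ so that $\Psi_\varepsilon$ satisfies (G1) with $g<1$, and fix $a\in(g^2,1)$. Consider the available storage
$$
S(x):=\frac12\sup_{n\ge0,\,w}\Big[\sum_{k=0}^n|\Psi_\varepsilon(x_k(x,w))|^2-a\sum_{k=1}^n|w_k|^2\Big].
$$
It is lower semicontinuous, hence measurable. The choice $n=0$ gives $S(x)\ge\varepsilon^2|x|^2/2$. By linearity the bracket is at most $(c|x|+g\|w\|)^2-a\|w\|^2$, so $S(x)\le c|x|^2$.

Fixing the first input gives
$$
S(x)\ge\tfrac12|\Psi_\varepsilon(x)|^2-\tfrac a2|w_1|^2+S(Ax+w_1).
$$
Put $V:=1+S$ and integrate over a Gaussian $w_1$. This yields
$$
Q(e^V)(x)\le(1-a)^{-d_x/2}\exp\big(V(x)-\varepsilon^2|x|^2/2\big). \tag{A.1}
$$
As $V$ is comparable to $1+|x|^2$, the drift inequality in (H2) follows, and so does (H3). For $d>1$ the set $C_d$ is bounded and has positive Lebesgue measure. The kernels $M$ and $Q$ have positive continuous densities. Hence the remaining requirements hold with $m_0=t_0=1$, and with $\nu_d$ and $\beta_d$ proportional to Lebesgue measure on $C_d$.

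(ii) Construct $V$ as above, for the parameter $2\theta$. Then (A.1) holds for the kernel $e^{2U}M$, so the path weight has a finite second moment. Since $U\ge0$, and by Jensen's inequality,
$$
Q(e^V)\le e^{2U}M(e^V),\qquad Q(e^{V/2})\le\big(e^{2U}M(e^V)\big)^{1/2}.
$$
Thus $Q$ satisfies (H1)–(H4) with each of the drift functions $V$ and $(1+V)/2$. Both give the same $\lambda$, namely $\lim_n\gamma_{n,x}(1)^{1/n}$. By Theorem 2.1,
$$
Q_k(1)\le c\lambda^ke^{V/2},\qquad Q_k(e^V)\le c\lambda^ke^V,\qquad\inf_n\lambda^{-n}\gamma_{n,x}(1)>0 .
$$
So the summands of $\varsigma_n^2(x)$ are bounded uniformly in $k$ and $n$. ∎

## Appendix B. Proofs for Section 3

*Proof of Lemma 3.1.* Put $\bar D:=\mathbb ED_{\sigma_1}$ and let $F\ge0$. Given the past, generation $k$ is an independent sample from $\mu:=\eta_{k-1}^NQ/\eta_{k-1}^NQ(1)$. Grouping the terms of $(\eta_k^N)^{\otimes p}(F)$ by their repeated indices shows that its conditional mean is $\mu^{\otimes p}(\bar DF)$. Since $\gamma_{k,x}^N(1)\mu=\gamma_{k-1,x}^NQ$,
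$$
\mathbb E\big[(\gamma_{k,x}^N)^{\otimes p}(F)\big]=\mathbb E\big[(\gamma_{k-1,x}^N)^{\otimes p}(Q^{\otimes p}\bar DF)\big].
$$
Iterate this, and use $\bar D1=1$ and $\delta_x^{\otimes p}\bar D=\delta_x^{\otimes p}$. The moment equals $(\bar DQ^{\otimes p})^n(1)(x,\dots,x)$, which is the claim. ∎

*Proof of Proposition 3.1.*

**Step 1: decomposition into lines.** Form a forest on the nodes $(k,j)\in[n]\times[p]$, in which $(k,j)$ has parent $(k-1,\sigma_k(j))$ for $k\ge2$. At each node with children, select one child whose descendants reach the highest level. The selected edges partition the nodes into paths, called *lines*. A line $\ell$ is *alive* on an interval of levels $[s_\ell,t_\ell]$. Write $w_k(\ell)$ and $y_k(\ell)$ for the input and output at its node on level $k$.

If $s_\ell>1$, let $\ell^-$ be the line containing the parent of the first node of $\ell$. By the selection rule, $\ell^-$ is alive throughout $[s_\ell-1,t_\ell]$. If $s_\ell=1$, put $\ell^-:=o$, a fictitious line whose inputs and outputs are zero. Define
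$$
\nabla w_k(\ell):=w_k(\ell)-w_k(\ell^-),\qquad\nabla y_k(\ell):=y_k(\ell)-y_k(\ell^-).
$$
If $s_\ell=1$, let $u_k(\ell)$ be the output that $\ell$ would have with zero inputs. Otherwise put $u_k(\ell):=0$. Then $\sum_{\ell,k}|u_k(\ell)|^2\le u^2$.

If $s_\ell>1$, the lines $\ell$ and $\ell^-$ continue from the same state at level $s_\ell-1$. If $s_\ell=1$, compare $\ell$ with the zero-input path from the same initial state. In both cases (G1) gives
$$
\sum_{k=s_\ell}^t|\nabla y_k(\ell)-u_k(\ell)|^2\le g^2\sum_{k=s_\ell}^t|\nabla w_k(\ell)|^2,\qquad s_\ell\le t\le t_\ell. \tag{B.1}
$$

**Step 2: the case $p=2$.** Some line $\ell_0$ is alive on all levels, and every other line has $\ell^-\in\{\ell_0,o\}$. Let $\alpha$ be the norm of the inputs on $\ell_0$, and $\beta$ the norm of the remaining inputs.

By (B.1), the outputs on $\ell_0$ have norm at most $g\alpha+u$. There is one further node on each level. On these nodes $\nabla w$ has norm at most $\alpha+\beta$, so $\nabla y$ has norm at most $g(\alpha+\beta)+u$. Their outputs therefore have norm at most $g(2\alpha+\beta)+2u$. Hence
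$$
\|y\|\le g\sqrt{\alpha^2+(2\alpha+\beta)^2}+\sqrt5\,u\le(1+\sqrt2)\big(g\|w\|+u\big),
$$
because the matrix $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ has norm $1+\sqrt2=\sqrt{K_2}$.

**Step 3: weights.** Now let $p\ge3$. Call $\ell$ and $\ell'$ *siblings* if $\ell^-=\ell'^-$. Let $m_k(\ell)$ be the number of siblings of $\ell$ alive on level $k$, counting $\ell$ itself. Put
$$
\omega_k(\ell):=\max_{k\le t\le t_\ell}\frac1{m_t(\ell)},\qquad\|z\|_\omega^2:=\sum_\ell\sum_{k=s_\ell}^{t_\ell}\omega_k(\ell)|z_k(\ell)|^2 .
$$
The weights are at most one and are non-increasing in $k$. Multiply (B.1) by $\omega_t(\ell)-\omega_{t+1}(\ell)$, with $\omega_{t_\ell+1}(\ell):=0$, and sum over $t$ and $\ell$. The triangle inequality then gives
$$
\|\nabla y\|_\omega\le g\|\nabla w\|_\omega+u. \tag{B.2}
$$

Take a family of siblings alive on level $k$, and order it by decreasing $t_\ell$. Its $j$-th member has $m_t(\ell)\ge j$ for all $t\in[k,t_\ell]$, so its weight is at most $1/j$. If the common parent is not $o$, the family has at most $p-1$ members, and so has total weight at most $\mathcal H_{p-1}$. Therefore
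$$
\sum_{\ell,k}\omega_k(\ell)|w_k(\ell^-)|^2\le\mathcal H_{p-1}\|w\|^2,
$$
and hence
$$
\|\nabla w\|_\omega\le\big(1+\sqrt{\mathcal H_{p-1}}\big)\|w\|. \tag{B.3}
$$

**Step 4: recovering $y$ from $\nabla y$.** Fix a level $k$. The $p$ lines alive on it, with the edges $(\ell^-,\ell)$, form a tree rooted at $o$. Write $e\preceq\ell$ if $e\neq o$ lies on the path from $o$ to $\ell$, including $\ell$ itself. Then $y_k(\ell)=\sum_{e\preceq\ell}\nabla y_k(e)$. Consequently
$$
\sum_\ell|y_k(\ell)|^2\le\|R\|\sum_\ell\frac{|\nabla y_k(\ell)|^2}{m_k(\ell)},\qquad R(\ell,\ell'):=\sum_{e\preceq\ell,\ e\preceq\ell'}m_k(e). \tag{B.4}
$$
Indeed, $R=BB^{\mathsf T}$ for the matrix $B(\ell,e):=\sqrt{m_k(e)}\,\mathbb I\{e\preceq\ell\}$.

Number these lines $1,\dots,p$ in order of non-decreasing depth. In $R(\ell,\ell')$, the terms with $e\notin\{\ell,\ell'\}$ count disjoint families of lines, all of smaller depth than both $\ell$ and $\ell'$. Their sum is therefore at most $\min(\ell,\ell')$. Thus, entrywise,
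$$
0\le R(\ell,\ell')\le\min(\ell,\ell')+F(\ell,\ell')+F(\ell',\ell),\qquad F(\ell,\ell'):=m_k(\ell)\,\mathbb I\{\ell\preceq\ell'\}.
$$
The column sums of $F$ are at most $p$, again by disjointness, and its row sums are at most $p^2$. Schur's test gives $\|F\|\le p^{3/2}$.

The matrix $(\min(i,j))_{i,j\le p}$ is the inverse of the matrix of the quadratic form $\sum_{i=1}^p(z_i-z_{i-1})^2$, where $z_0=0$. It has the positive eigenvector $z_i=\sin\frac{i\pi}{2p+1}$, and so its norm is the corresponding eigenvalue $1/(4\sin^2\frac\pi{4p+2})$.

Since $1/m_k\le\omega_k$, summing (B.4) over $k$ gives
$$
\|y\|^2\le\Big(\frac1{4\sin^2\frac\pi{4p+2}}+2p^{3/2}\Big)\|\nabla y\|_\omega^2 .
$$
Combining this with (B.2) and (B.3) completes the proof. ∎

*Proof of Proposition 3.2.* We construct one drift function which serves all genealogies. Write $\bar V(\mathbf x):=\sum_jV(x_0^j)$. Choose $\varepsilon>0$ and $a<1$ with $(1+2\varepsilon b)\rho^2<a$. By (G3) and (3.3), there is a constant $c_0$ such that, for every genealogy $\sigma$ of length $n$,
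$$
S^\sigma(\mathbf x,w):=\sum_{k,j}(U+\varepsilon V)\big(x_{k-1}^{\sigma_k(j)}\big)\le\frac a2\|w\|^2+c_0\big(n+\bar V(\mathbf x)\big). \tag{B.5}
$$
Let $(\xi_k^j)$ be an infinite array of independent standard Gaussian vectors. Put $L:=2e^{c_0}\big(\mathbb Ee^{a|\xi_1^1|^2/2}\big)^p$ and
$$
W(\mathbf x):=\mathbb E\Big[\sup_{n\ge0}\ \max_{\sigma\text{ of length }n}L^{-n}\exp S^\sigma(\mathbf x,\xi)\Big],
$$
where the term for $n=0$ is $1$. This function satisfies
$$
1\le W\le2e^{c_0\bar V},\qquad D_\tau W\le W\ \text{ for every map }\tau,\qquad Q^{\otimes p}W\le Le^{-\varepsilon\bar V}W. \tag{B.6}
$$
For the first property, bound the supremum over $n$ by a sum and use (B.5). For the second, absorb $\tau$ by replacing $\sigma_1$ with $\tau\circ\sigma_1$. For the third, restrict the supremum defining $W$ to $n\ge1$ and $\sigma_1=\mathrm{id}$, and condition on the inputs of level one.

Put $\bar Q:=\lambda^{-p}Q^{\otimes p}$. By (B.6), for large $d$ there is $b'<\infty$ with
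$$
\bar QW\le\tfrac12W+b'\,\mathbb I_{C_d^p}. \tag{B.7}
$$
By Theorem 2.1 there is $A_0\ge1$ such that $\bar Q^n1\le A_0$ on $C_d^p$ for all $n$. Induction on $n$, using (B.7) outside $C_d^p$, gives $\bar Q^n1\le A_0W$ everywhere. Iterating (B.7) now gives
$$
\bar Q^nW\le2^{-n}W+b'\sum_{k=0}^{n-1}2^{-k}\bar Q^{n-1-k}1\le A_1W,\qquad A_1:=1+2b'A_0 .
$$

Suppose that exactly $s$ of the maps in $\sigma$ differ from the identity. Then $\lambda^{-pn}\Gamma^\sigma$ is obtained from $1\le W$ by applying $s+1$ powers of $\bar Q$, separated by $s$ operators $D_\tau$. Hence $\lambda^{-pn}\Gamma^\sigma\le A_1^{s+1}W$. When $s=0$ we have exactly $\Gamma^\sigma(x,\dots,x)=\gamma_{n,x}(1)^p$.

Apply Lemma 3.1 with $\mathbb P(\sigma_k\ne\mathrm{id})\le p^2/N$, and put $c_1:=p^2A_1$. The binomial theorem gives
$$
\mathbb E\big[\gamma_{n,x}^N(1)^p\big]\le\gamma_{n,x}(1)^p+\lambda^{pn}A_1W(x,\dots,x)\Big[\Big(1+\frac{c_1}N\Big)^n-1\Big].
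$$
If $N\ge c_1n$, the bracket is at most $2c_1n/N$. Finally, $\lambda^{-n}\gamma_{n,x}(1)$ is a positive sequence with limit $h_0(x)>0$, so it is bounded away from zero. Dividing by $\gamma_{n,x}(1)^p$ gives (1.3). ∎

## Appendix C. Proofs for Section 4

*Proof of Lemma 4.2.* We first realise the play by a time-varying system. Its state lies in $\mathbb R^p$, and its input and output are scalars:
$$
(z_k^j,\tilde y_k^j)=O_k\big(z_{k-1}^{\sigma_k(j)},w_k^j\big),\qquad z_0^j=0 .
$$
Each $O_k$ will be a linear contraction of $\mathbb R^{p+1}$. The steps are chosen so that the current position is always the Gram matrix of $z^1,\dots,z^r$. Inputs which are not specified are zero.

- A drop needs no step.
- A copy of $i$ is one step, with $\sigma_k(r+1)=i$, $\sigma_k(j)=j$ for other $j$, and $O_k(z,w)=(z,0)$.
- For an exchange $(w,y)$, choose vectors $z'^1,\dots,z'^r\in\mathbb R^p$ whose Gram matrix is the new position. The families $(z^j,w_j)_{j\le r}$ and $(z'^j,y_j)_{j\le r}$ have the same Gram matrix, so an orthogonal map $O_k$ takes the first to the second. Use this map, with $\sigma_k=\mathrm{id}$ and $w_k^j=w_j$ for $j\leq r$. Follow it by an idle step, with $\sigma_{k+1}=\mathrm{id}$ and $O_{k+1}(z,w)=(z,0)$.

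Let $n$ be the number of steps. Along a single path the system acts as $\tilde y=Tw$, where $T$ is a lower triangular $n\times n$ matrix. Summing $|z_k|^2+\tilde y_k^2\le|z_{k-1}|^2+w_k^2$ over $k$ shows that $\|T\|\le1$.

To remove the dependence on time, consider the moving average with inputs $\hat w_k\in\mathbb R^n$, state $x_k=(\hat w_k,\dots,\hat w_{k-n+1})$, and output
$$
(Hx_k)(t):=\sum_{s\le t}T_{ts}\,\hat w_{k-t+s}(s),\qquad t\in[n].
$$
It has the form $x_k=Ax_{k-1}+B\hat w_k$, with $A$ nilpotent and $B$ injective. Its transfer function is the matrix $(T_{ts}z^{t-s})$. For $|z|=1$ this is conjugate to $T$ by a diagonal unitary matrix, so it has norm at most one.

Drive this system along the same genealogy, with inputs $\hat w_k^j:=w_k^je_k$. Then $\|\hat w\|^2$ is the total cost, and $(Hx_k^j)(k)=\tilde y_k^j$. After an exchange at step $k$, the idle step makes the output in (3.1) equal to $y_{k+1}^j=Hx_k^j$. So $\|y\|^2$ is at least the total reward, and Lemma 4.1 applies. ∎

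*Proof of Lemma 4.3.* The *profit* of a sequence of moves is its reward minus $\kappa$ times its cost. An *$r$-routine* is a fixed finite sequence of moves which starts and ends with $r$ indices, never drops any of them, and is legal from every $\Xi\ge RI$, for some $R>0$. Matrix inequalities are in the semidefinite order.

A routine adds a fixed matrix to $\Xi$, so a concatenation of $r$-routines is an $r$-routine. Multiplying all the vectors in a routine by $L^{-1/2}$ divides its threshold $R$, its increment and its profit by $L$.

For a pattern $\mathbf a$ of length $r$, let $\Delta_{\mathbf a}$ be the sum, over $t\sqsupseteq\mathbf a$, of the leading $r\times r$ blocks of $w^t(w^t)^{\mathsf T}-y^t(y^t)^{\mathsf T}$. Put
$$
\Pi_{\mathbf a}:=\sum_{t\sqsupseteq\mathbf a}\big(|y^t|^2-\kappa|w^t|^2\big).
$$

*Claim.* There are $r$-routines with increment $\Delta_{\mathbf a}$ and profit arbitrarily close to $\Pi_{\mathbf a}$.

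We use downward induction on $r$. Each triple with $\mathbf a^t=\mathbf a$ gives an exchange, which is an $r$-routine. This settles the case $r=p$. For $r<p$, it remains to treat each extension $\mathbf a'=(\mathbf a,i)$. We need an $r$-routine whose increment is the leading $r\times r$ block of $\Delta_{\mathbf a'}$, with profit close to $\Pi_{\mathbf a'}$. Concatenating these routines with the exchanges will then prove the claim.

Take an $(r+1)$-routine for $\mathbf a'$, with threshold $R'$, and a large integer $L$. Make the following moves.

1. Copy $i$.
2. Exchange $(\sqrt{3R'/L}\,e_{r+1},\,0)$.
3. Run the $(r+1)$-routine $L$ times, with its vectors multiplied by $L^{-1/2}$.
4. Drop the last index.

The increment is the required block. The profit is that of the $(r+1)$-routine, less $3\kappa R'/L$. The moves are legal from every $\Xi\ge RI$ provided that
$$
R\,EE^{\mathsf T}+Z_l\ge0\quad(0\le l<L),\qquad Z_l:=\frac{3R'}Le_{r+1}e_{r+1}^{\mathsf T}+\frac lL\Delta_{\mathbf a'}-\frac{R'}LI .
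$$
The kernel of $EE^{\mathsf T}$ is spanned by $z:=e_{r+1}-e_i$. Condition (4.1) for $\mathbf a'$ says exactly that $z^{\mathsf T}\Delta_{\mathbf a'}z\ge0$. Hence $z^{\mathsf T}Z_lz\ge R'/L>0$. Taking the Schur complement with respect to this direction shows that $R\,EE^{\mathsf T}+Z_l\ge0$ for all large $R$; this is Finsler's lemma. There are finitely many $l$, so one $R$ serves them all. The claim follows.

Finally take $\mathbf a=(0)$. Then $\Pi_{\mathbf a}>0$ by hypothesis, and the scalar $\Delta_{\mathbf a}$ is non-negative by (4.1). Choose a $1$-routine with this increment, positive profit and threshold $R$. Starting from $\Xi=0$, exchange $(\sqrt{R/L},0)$, and then run the routine $L$ times with its vectors multiplied by $L^{-1/2}$. Every run starts from $\Xi\ge R/L$, so this is a play. Its profit is positive for large $L$. ∎

## References

Agler, J. and McCarthy, J. E. (2002). *Pick Interpolation and Hilbert Function Spaces.* American Mathematical Society.

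Caffarel, M., Del Moral, P. and de Montella, L. (2024). On the mathematical foundations of Diffusion Monte Carlo. arXiv:2402.04642.

Cérou, F., Del Moral, P. and Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman-Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* 47, 629–649.

Del Moral, P. (2004). *Feynman-Kac Formulae.* Springer.

Del Moral, P., Gerber, M. and Jasra, A. (2026). A Lyapunov approach to uniform-in-time estimates for Feynman-Kac particle models. arXiv:2612.36283.

Del Moral, P., Patras, F. and Rubenthaler, S. (2009). Tree based functional expansions for Feynman-Kac particle models. *Ann. Appl. Probab.* 19, 778–825.

Douc, R., Moulines, E. and Olsson, J. (2014). Long-term stability of sequential Monte Carlo methods under verifiable conditions. *Ann. Appl. Probab.* 24, 1767–1802.

Glover, K. and Doyle, J. C. (1988). State-space formulae for all stabilizing controllers that satisfy an $H_\infty$-norm bound and relations to risk sensitivity. *Systems Control Lett.* 11, 167–172.

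Kontoyiannis, I. and Meyn, S. P. (2005). Large deviations asymptotics and the spectral theory of multiplicatively regular Markov processes. *Electron. J. Probab.* 10, 61–123.

Mbalawata, I. S. and Särkkä, S. (2014). Weight moment conditions for $L^4$ convergence of particle filters for unbounded test functions. *Proc. EUSIPCO.*

Pitt, M. K., Tran, M.-N., Scharth, M. and Kohn, R. (2013). On the existence of moments for high dimensional importance sampling. arXiv:1307.7975.

Whiteley, N. (2013). Stability properties of some particle filters. *Ann. Appl. Probab.* 23, 2500–2537.

Whiteley, N., Kantas, N. and Jasra, A. (2012). Linear variance bounds for particle approximations of time-homogeneous Feynman-Kac formulae. *Stochastic Process. Appl.* 122, 1840–1865. arXiv:1108.3988.

Whittle, P. (1990). *Risk-Sensitive Optimal Control.* Wiley.

Willems, J. C. (1972). Dissipative dynamical systems, Part I: General theory. *Arch. Rational Mech. Anal.* 45, 321–351.
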